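\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand\R{\mathbb{R}}
\newcommand\cN{\mathcal{N}}
\DeclareMathOperator{\CIS}{CIS}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Near-Optimal Recovery of CIS Orderings]{Near-Optimal Recovery of CIS Orderings in Linear Gaussian Structural Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the problem of ordering the coordinates of a Gaussian vector so that it becomes conditionally increasing in sequence (CIS), that is, so that it satisfies structural equations with non-negative coefficients. Lodhia, H\"utter, Uhler and Zwiernik gave a procedure that is consistent for each fixed distribution. We give a polynomial-time algorithm with a uniform finite-sample guarantee. From $n\gtrsim\kappa m^2$ observations of $m$ variables, where $\kappa$ is at most the condition number, it finds an ordering and a non-negative model with Kullback--Leibler error $O(\kappa m^2/n)$. It has no tuning parameter and needs no gap, sparsity or equal-variance assumption. We show that the rate $m^2/n$ is minimax optimal up to a factor $\log^4m$, even for the ordering alone. Exhaustive search avoids the factor $\kappa$, but no polynomial-time algorithm can reduce it to $\mathrm{poly}(m)\kappa^{1-\eta}$ with $\eta>0$, unless $\mathsf{NP}=\mathsf{RP}$.
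\end{abstract}

\maketitle

\section{Introduction}

Sign constraints often make Gaussian graphical models easier to learn. If all partial correlations are non-negative, then the covariance matrix can be estimated in high dimensions without a penalty \cite{SH,SGJ}, and the undirected graph can be learned in polynomial time without a bound on the condition number \cite{KKMM}. Less is known about the directed analogue, the structural equation model
\begin{equation}\label{eq:sem}
X_{\sigma(i)}=\sum_{j<i}\Lambda_{ij}X_{\sigma(j)}+\varepsilon_i,\qquad \Lambda_{ij}\ge0,\qquad i=1,\dots,m.
\end{equation}
Here $\sigma$ is an unknown permutation and the $\varepsilon_i$ are independent centered Gaussians with unknown positive variances.

Lodhia, H\"utter, Uhler and Zwiernik \cite{LHUZ} showed that a centered Gaussian vector satisfies \eqref{eq:sem} exactly when each $X_{\sigma(i)}$ is stochastically increasing in its predecessors. The vector is then \emph{conditionally increasing in sequence}, and $\sigma$ is a \emph{CIS ordering}. We write $\CIS_\sigma$ for the set of covariance matrices of the models \eqref{eq:sem}, and $\CIS=\bigcup_\sigma\CIS_\sigma$.

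The same authors showed how to find a CIS ordering of a known $\Sigma\in\CIS$. One picks any variable whose regression on the others has non-negative coefficients, puts it last, deletes it and repeats \cite[Theorem 6.2]{LHUZ}. With data, they accept the first variable whose estimated coefficients exceed $-\epsilon_n$. For a suitable sequence $\epsilon_n\to0$ and a fixed $\Sigma$, the output is a CIS ordering with probability tending to one \cite[Theorem 6.4]{LHUZ}.

The proof of this theorem uses a gap: every regression with a negative coefficient has one below $-2\epsilon^*$. Each fixed $\Sigma$ has such a gap. But $\epsilon^*$ is a minimum over exponentially many regressions, and it can be arbitrarily small even for well-conditioned matrices. The theorem therefore gives no rate, and its conclusion is not uniform in $\Sigma$ (Example~\ref{ex:stuck}). To obtain a uniform statement we measure how far an ordering is from being correct.

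\begin{definition}
The \emph{defect} of an ordering $\sigma$ for a positive definite matrix $\Sigma$ is
\[
\Delta_\sigma(\Sigma)=\min_{\Sigma'\in\CIS_\sigma}\KL(\Sigma\,\|\,\Sigma'),
\]
where $\KL$ is the Kullback--Leibler divergence between the centered Gaussian laws.
\end{definition}

The defect is the expected log-likelihood lost by imposing non-negative coefficients in the order $\sigma$. It vanishes exactly for CIS orderings.

\begin{definition}
Let $K=\Sigma^{-1}$ and $D=\diag(\sqrt{K_{11}},\dots,\sqrt{K_{mm}})$. We set $\kappa(\Sigma)=\lambda_{\max}(D\Sigma D)$.
\end{definition}

Both quantities are unchanged by positive rescaling of the variables, and $1\le\kappa(\Sigma)\le\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$.

Our main result, Theorem~\ref{thm:main}, gives a polynomial-time algorithm that returns an ordering $\hat\sigma$ and a matrix $\hat\Sigma\in\CIS_{\hat\sigma}$. For every $\Sigma\in\CIS$ and $n\ge C\kappa(\Sigma)m^2$, with probability at least $1-2e^{-m}$,
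\begin{equation}\label{eq:intro}
\Delta_{\hat\sigma}(\Sigma)\le\KL(\Sigma\,\|\,\hat\Sigma)\le C\,\frac{\kappa(\Sigma)\,m^2}{n}.
\end{equation}
For fixed $\Sigma$, the algorithm finds an exact CIS ordering with failure probability exponentially small in $n$.

The difficulty is that, without a gap, one cannot avoid deleting variables that are only approximately admissible. The remaining marginal may then have no CIS ordering, and each error affects all later steps. We avoid this by scoring variables with a convex relaxation whose value can only decrease as other variables are deleted. The relaxation produces a cyclic system of equations, which we make triangular once, at the end.

We also prove two lower bounds. No estimator of the ordering improves on $m^2/n$ by more than a factor of order $\log^4m$, for $n\gtrsim m^2\log^4m$ and $\kappa\le8$ (Theorem~\ref{thm:minimax}). The factor $\kappa$ has a computational origin. Maximum likelihood over all orderings avoids it, but a polynomial-time algorithm cannot lower its exponent unless $\mathsf{NP}=\mathsf{RP}$ (Theorem~\ref{thm:hard}). These bounds concern the two factors of \eqref{eq:intro} separately. We do not prove a lower bound for their product.

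The closest earlier work is \cite{LHUZ}. Non-negative coefficients have since been used in continuous optimization methods. Rey, Navarro, Segarra and Mateos \cite{RNSM} analyze the population landscape and prove local convergence when the noise variances are known up to scale. Navarro, Mateos and Rey \cite{NMR} allow unknown variances and leave recovery guarantees open. Without sign constraints, finite-sample guarantees are available for sparse graphs with equal noise variances \cite{GTA,DKY}. In that setting Daskalakis, Kandiros and Yao \cite{DKY} remove the condition number from the sample size. The classical hardness result for Bayesian networks \cite{CHM} concerns finding a small graph and holds with oracle access to the distribution. Our problem has no size constraint and is easy when $\Sigma$ is known exactly, so its hardness is caused by sampling error.

\subsection{Outline} Section~\ref{sec:defect} collects properties of the defect and gives an example on which thresholding fails. Section~\ref{sec:alg} presents the algorithm and proves \eqref{eq:intro}. Sections~\ref{sec:minimax} and~\ref{sec:hard} contain the statistical and the computational lower bound.

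\subsection{Notation} Covariance matrices are positive definite and $[m]=\{1,\dots,m\}$. For vectors and matrices, $\ge$ is entrywise and $\succeq$ is the Loewner order. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. An \emph{initial segment} of $\sigma$ is a set $\{\sigma(1),\dots,\sigma(i)\}$. The letter $C$ denotes absolute constants. If $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $(\Sigma')^{-1}\Sigma$, then
\begin{equation}\label{eq:kl}
\KL(\Sigma\,\|\,\Sigma')=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i).
\end{equation}
We often use that $\lambda-1-\log\lambda\le(\lambda-1)^2$ for $\lambda\ge1/2$.

\section{The defect of an ordering}\label{sec:defect}

\subsection{Basic results}

By \cite[Corollary 2.3]{LHUZ}, a matrix lies in $\CIS_{\rm id}$ if and only if its inverse is $L^\top L$, where $L$ is lower triangular with positive diagonal and non-positive off-diagonal entries. Such an $L$ satisfies $L^{-1}\ge0$. The first lemma is the likelihood computation of \cite[Section 5]{LHUZ}.

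\begin{lemma}\label{lem:formula}
Let $v_i$ be the residual variance, under $\Sigma$, in the regression of $X_i$ on its predecessors in $\sigma$. Let $v_i^+$ be the smallest residual variance attainable with non-negative coefficients. Then
\[
\Delta_\sigma(\Sigma)=\tfrac12\sum_i\log(v_i^+/v_i),
\]
and the non-negative regressions give the minimizing model. In particular, the defect is additive over independent blocks of variables, each taken with its induced ordering.
\end{lemma}

\begin{proof}
Take $\sigma={\rm id}$ and let $l_i^\top$ be the rows of $L$. Since $\det\Sigma=\prod_iv_i$,
\[
2\KL\big(\Sigma\,\|\,(L^\top L)^{-1}\big)=\sum_i\big(l_i^\top\Sigma l_i-1-\log(L_{ii}^2v_i)\big).
\]
Minimize each term over $l_i/L_{ii}$ and then over $L_{ii}$. Regressors from other independent blocks change neither $v_i$ nor $v_i^+$.
\end{proof}

A small defect rules out certain negative partial correlations.

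\begin{lemma}\label{lem:neg}
Let $A$ be an initial segment of $\sigma$, let $i\notin A$ and let $j\ne i$. If, under $\Sigma$, the conditional correlation of $X_i$ and $X_j$ given $X_{A\setminus\{j\}}$ equals $-\rho<0$, then $\Delta_\sigma(\Sigma)\ge\rho^2/2$.
\end{lemma}

\begin{proof}
Under $\Sigma'\in\CIS_\sigma$, solving \eqref{eq:sem} gives $X_{A^c}=PX_A+\xi$, where $P\ge0$ and $\xi$ is independent of $X_A$ with $\Cov(\xi)\ge0$. The conditional covariance of $X_i$ and $X_j$ is $\Cov(\xi_i,\xi_j)$ if $j\notin A$, and $P_{ij}\Var(X_j\mid X_{A\setminus\{j\}})$ if $j\in A$. It is non-negative in both cases. Hence the conditional precision matrix $\Omega$ of $(X_i,X_j)$ under $\Sigma'$ has $\Omega_{12}\le0$.

Rescale so that both conditional variances under $\Sigma$ equal $1$. Apply the chain rule for $\KL$ and drop the non-negative term due to the conditional means. This gives
\[
2\KL(\Sigma\,\|\,\Sigma')\ge\Omega_{11}+\Omega_{22}-2\rho\Omega_{12}-2-\log\det\Omega-\log(1-\rho^2).
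\]
Since $\log\det\Omega\le\log\Omega_{11}+\log\Omega_{22}\le\Omega_{11}+\Omega_{22}-2$, the right side is at least $\rho^2$.
\end{proof}

\begin{lemma}\label{lem:triangle}
If $\KL(\Sigma_1\|\Sigma_2)$ and $\KL(\Sigma_2\|\Sigma_3)$ are both at most $1/24$, then $\KL(\Sigma_1\|\Sigma_3)$ is at most six times their sum.
\end{lemma}

\begin{proof}
In the notation of \eqref{eq:kl}, $d(\Sigma,\Sigma')=(\sum_i\log^2\lambda_i)^{1/2}$ is a metric \cite[Section 6.1]{Bh}. The function $e^x-1-x$ lies between $x^2/3$ and $x^2$ on $[-1,1]$ and exceeds $1/3$ elsewhere. Thus $\KL\le1/24$ implies $d^2\le6\KL\le1/4$, and $d\le1$ implies $\KL\le d^2/2$. Now use the triangle inequality for $d$.
\end{proof}

\subsection{A motivating example}

The threshold procedure can fail on bounded, well-conditioned families in a fixed dimension.

\begin{example}\label{ex:stuck}
Let $\varepsilon_1,\dots,\varepsilon_5$ be independent standard Gaussians, let $0<g<1$, and put
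\begin{gather*}
X_1=\varepsilon_1/4,\qquad X_2=4(1-g)X_1+\varepsilon_2,\qquad X_3=4X_1+X_2+\varepsilon_3,\\
X_4=4X_1+\varepsilon_4,\qquad X_5=4X_1+X_3+X_4+\varepsilon_5.
\end{gather*}
The precision matrix of $(4X_1,X_2,\dots,X_5)$ is
\[
\begin{bmatrix}
4+(1-g)^2&g&0&0&-1\\ g&2&-1&0&0\\ 0&-1&2&1&-1\\ 0&0&1&2&-1\\ -1&0&-1&-1&1
\end{bmatrix}.
\]
Up to $O(g^2)$, the smallest coefficient in the regression of $X_1$ on the others is $-g/20$. After $X_1$ is deleted, the smallest coefficients for $X_2,\dots,X_5$ are $-g/10$, $-1/2$, $-1/2$ and $-g/4$.

Take thresholds with $\epsilon_n\to0$ and $\sqrt n\,\epsilon_n\to\infty$, and set $g=15\epsilon_n$. The least squares errors are $o_P(\epsilon_n)$. So, with probability tending to one, the threshold procedure scanning in index order deletes $X_1$ and then finds no admissible variable.
\end{example}

\section{Finding a CIS ordering without a gap}\label{sec:alg}

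\subsection{Recovery from a perturbed covariance matrix}

Let $S$ be positive definite. For $B\subset[m]$ and $j\notin B$, define the score
\begin{equation}\label{eq:score}
s(j,B)=\min_{f,r}\ \frac{(Sf-r)^\top S^{-1}(Sf-r)}{(S^{-1})_{jj}},
\end{equation}
where the minimum is over $f,r\in\R^m$ satisfying
\[
f_l\le0\ \text{ for }l\ne j,\qquad r\ge0,\qquad r_j=1,\qquad r_l=0\ \text{ for }l\notin B\cup\{j\}.
\]
Think of $B$ as the set of deleted variables. The score is small when some residual $f^\top X$ for $X_j$ is nearly uncorrelated with the other remaining variables. The residual may also use the deleted variables, provided that its covariances with them are nearly non-negative. The algorithm is as follows.

\begin{enumerate}
\item Set $B=\emptyset$.
\item For $i=m,m-1,\dots,1$, let $\hat\sigma(i)$ be any minimizer of $s(j,B)$ over $j\notin B$, and add it to $B$.
\item Let $\hat\Sigma$ minimize $\KL(S\,\|\,\cdot)$ over $\CIS_{\hat\sigma}$, as in Lemma~\ref{lem:formula}.
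\end{enumerate}

This requires $O(m^2)$ convex quadratic programs in at most $2m$ variables. For rational $S$ they can be solved exactly in polynomial time \cite{KTK}. The scores do not depend on the units of the variables: if $S$ is replaced by $DSD$ with $D$ positive diagonal, replace $(f,r)$ by $(D^{-1}f,Dr)/D_{jj}$.

The guarantee for the algorithm is deterministic, so it covers rounding error as well as sampling error.

\begin{theorem}\label{thm:det}
Let $\Sigma\in\CIS$ and suppose that
\begin{equation}\label{eq:close}
(1-\delta)S\preceq\Sigma\preceq(1+\delta)S.
\end{equation}
If $\kappa(\Sigma)m\delta^2\le1/100$, then
\[
\Delta_{\hat\sigma}(\Sigma)\le\KL(\Sigma\,\|\,\hat\Sigma)\le27\,\kappa(\Sigma)\,m\,\delta^2 .
\]
\end{theorem}

We need two lemmas. The first shows that a variable with a small score is always available, whatever has been deleted before. Looking at the last remaining element of a correct ordering is the argument behind Lawler's rule for bottleneck scheduling \cite{La}.

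\begin{lemma}\label{lem:complete}
Let $\Sigma\in\CIS$ satisfy \eqref{eq:close} with $\delta<1$. For every $B\subsetneq[m]$ there is $j\notin B$ with $s(j,B)\le\delta^2/(1-\delta)^2$.
\end{lemma}

\begin{proof}
Relabel so that $\Sigma\in\CIS_{\rm id}$, and write $K=\Sigma^{-1}=L^\top L$ as in Section~\ref{sec:defect}. Let $j$ be the largest index outside $B$, and put
\[
f=L_{jj}L^\top e_j,\qquad r=\Sigma f=L_{jj}L^{-1}e_j .
\]
This pair is feasible, because $L^{-1}$ is non-negative and lower triangular and every $l>j$ lies in $B$. By \eqref{eq:close}, $\|I-S^{-1/2}\Sigma S^{-1/2}\|\le\delta$. Hence the numerator in \eqref{eq:score} is
\[
|S^{-1/2}(S-\Sigma)f|^2\le\delta^2f^\top Sf\le\frac{\delta^2}{1-\delta}\,f^\top\Sigma f .
\]
Finally, $f^\top\Sigma f=L_{jj}^2\le K_{jj}\le(S^{-1})_{jj}/(1-\delta)$.
\end{proof}

The second lemma shows that small scores certify a small defect. Its proof uses the classical fact that Gaussian elimination preserves the sign pattern of an M-matrix \cite[Chapter 6]{BP}. The main task is to bound the norm of the elimination matrix.

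\begin{lemma}\label{lem:sound}
Let $S$ be positive definite, let $\sigma$ be any ordering, and put
\[
\zeta^2=\sum_{i=1}^m s\big(\sigma(i),\{\sigma(i+1),\dots,\sigma(m)\}\big).
\]
If $\kappa(S)\zeta^2\le1/16$, then $\Delta_\sigma(S)\le2\kappa(S)\zeta^2$.
\end{lemma}

\begin{proof}
Relabel and rescale so that $\sigma={\rm id}$ and $S^{-1}$ has unit diagonal. Then $\kappa:=\kappa(S)=\|S\|$. Write $S=TT^\top$ with $T$ lower triangular and $T_{ii}>0$, so that $\|T\|=\sqrt\kappa$.

Let the $i$th rows of $F$ and $R$ be an optimal pair $f,r$ for the $i$th score. The off-diagonal entries of $F$ are non-positive. The matrix $R$ is non-negative and upper triangular with unit diagonal. By \eqref{eq:score},
\begin{equation}\label{eq:E}
FT=RT^{-\top}+E\qquad\text{with }\|E\|_F=\zeta .
\end{equation}
For every $y\ge0$ we have $y^\top Ry\ge|y|^2$, and therefore
\begin{equation}\label{eq:copos}
y^\top FSy=y^\top Ry+y^\top ET^\top y\ge(1-\zeta\sqrt\kappa)\,|y|^2\ge\tfrac34|y|^2 .
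\end{equation}

We first show that $F$ is an M-matrix. Write $F=\alpha I-P$ with $P\ge0$, and let $\varrho$ be the spectral radius of $P$. By the Perron--Frobenius theorem there is a non-zero $y\ge0$ with $y^\top F=(\alpha-\varrho)y^\top$. Then \eqref{eq:copos} gives $(\alpha-\varrho)\,y^\top Sy>0$, so $\alpha>\varrho$. Principal submatrices of $P$ have spectral radius at most $\varrho$. By the Neumann series, every principal submatrix of $F$ has a non-negative inverse.

Next we make $F$ triangular. Put $B_i=\{i,\dots,m\}$. Let the $i$th row of $N$ vanish outside $B_i$, and let it equal the first row of $(F_{B_i,B_i})^{-1}/T_{ii}$ on $B_i$. Then $N$ is non-negative and upper triangular. The matrix $L=NF$ satisfies
\[
L_{il}=0\ \ (l>i),\qquad L_{ii}=1/T_{ii},\qquad L_{il}=\sum_{j\ge i}N_{ij}F_{jl}\le0\ \ (l<i).
\]
Hence $(L^\top L)^{-1}\in\CIS_{\rm id}$, and $LT=I+G$ with $G$ strictly lower triangular. By \eqref{eq:E}, $LT=NRT^{-\top}+NE$, and the first summand is upper triangular. So $G$ is the strictly lower triangular part of $NE$, and $\|G\|_F\le\|N\|\zeta$. Since $\det(LT)=1$,
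\begin{equation}\label{eq:G}
\Delta_{\rm id}(S)\le\KL\big(S\,\|\,(L^\top L)^{-1}\big)=\tfrac12\big(\|LT\|_F^2-m\big)=\tfrac12\|G\|_F^2\le\tfrac12\|N\|^2\zeta^2 .
\end{equation}

It remains to bound $\|N\|$. As $N\ge0$, there is a unit vector $z\ge0$ such that $y=N^\top z\ge0$ has $|y|=\|N\|$. By \eqref{eq:copos},
\[
\tfrac34|y|^2\le z^\top(I+G)T^\top y\le(1+\|N\|\zeta)\sqrt\kappa\,|y| .
\]
Thus $\frac34\|N\|\le\sqrt\kappa+\frac14\|N\|$, that is, $\|N\|\le2\sqrt\kappa$. Substituting this into \eqref{eq:G} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Write $\kappa=\kappa(\Sigma)$ and note that $\delta\le1/10$. Rescale so that $\Sigma^{-1}$ has unit diagonal. By \eqref{eq:close}, $(S^{-1})_{jj}\le1+\delta$ and $\|S\|\le\kappa/(1-\delta)$. Hence
\begin{equation}\label{eq:kappa}
\kappa(S)\le\frac{1+\delta}{1-\delta}\,\kappa .
\end{equation}
By Lemma~\ref{lem:complete}, the scores selected by the algorithm have sum $\zeta^2\le m\delta^2/(1-\delta)^2$. So $\kappa(S)\zeta^2\le2\kappa m\delta^2\le1/16$, and Lemma~\ref{lem:sound} gives
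\[
\KL(S\,\|\,\hat\Sigma)=\Delta_{\hat\sigma}(S)\le4\kappa m\delta^2\le1/24 .
\]
Also $\KL(\Sigma\,\|\,S)\le m\delta^2/2$ by \eqref{eq:kl}. The result follows from Lemma~\ref{lem:triangle}.
\end{proof}

\subsection{Recovery from samples}

Now let $S=\frac1n\sum_{l=1}^nX^{(l)}X^{(l)\top}$, where the $X^{(l)}$ are independent draws from $\cN_m(0,\Sigma)$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $\Sigma\in\CIS$, $t>0$ and $n\ge C\kappa(\Sigma)m(m+t)$. With probability at least $1-2e^{-t}$, the algorithm returns $\hat\sigma$ and $\hat\Sigma\in\CIS_{\hat\sigma}$ with
\[
\Delta_{\hat\sigma}(\Sigma)\le\KL(\Sigma\,\|\,\hat\Sigma)\le C\,\frac{\kappa(\Sigma)\,m(m+t)}{n}.
\]
\end{theorem}

\begin{proof}
Put $u=(\sqrt m+\sqrt{2t})/\sqrt n$. With probability at least $1-2e^{-t}$, the singular values of an $n\times m$ standard Gaussian matrix lie in $[\sqrt n(1-u),\sqrt n(1+u)]$ \cite[Theorem II.13]{DS}. On this event $(1-u)^2\Sigma\preceq S\preceq(1+u)^2\Sigma$. For large $C$ we have $u\le1/10$, so \eqref{eq:close} holds with $\delta=3u$. Since $\delta^2\le27(m+t)/n$, Theorem~\ref{thm:det} applies.
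\end{proof}

The conclusion of \cite[Theorem 6.4]{LHUZ} follows for our algorithm, with a rate and with no threshold to choose.

\begin{corollary}
Fix $\Sigma\in\CIS$. The probability that $\hat\sigma$ is not a CIS ordering decays exponentially in $n$. It still tends to zero if $S$ is replaced by any consistent positive definite estimator of $\Sigma$.
\end{corollary}

\begin{proof}
There are finitely many orderings, so there is $\Delta^*>0$ such that $\Delta_\sigma(\Sigma)<\Delta^*$ forces $\Delta_\sigma(\Sigma)=0$. For the first claim, apply Theorem~\ref{thm:main} with $t$ a small multiple of $n$. For the second, apply Theorem~\ref{thm:det}.
\end{proof}

The algorithm also tolerates a misspecified model.

\begin{corollary}
Let $\Sigma$ be any covariance matrix, let $\Delta=\min_\sigma\Delta_\sigma(\Sigma)$, and put $\psi=\kappa(\Sigma)m\big(\Delta+(m+t)/n\big)$. If $\psi\le1/C$, then $\KL(\Sigma\,\|\,\hat\Sigma)\le C\psi$ with probability at least $1-2e^{-t}$.
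\end{corollary}

\begin{proof}
Choose $\Sigma_*\in\CIS$ with $\KL(\Sigma\|\Sigma_*)=\Delta$. By the proof of Lemma~\ref{lem:triangle}, the eigenvalues of $\Sigma_*^{-1}\Sigma$ satisfy $|\log\lambda_i|\le\sqrt{6\Delta}$. So $\kappa(\Sigma_*)\le2\kappa(\Sigma)$, as in \eqref{eq:kappa}. On the event used for Theorem~\ref{thm:main}, $\Sigma_*$ satisfies \eqref{eq:close} with $\delta^2=O(\Delta+(m+t)/n)$. Apply Theorem~\ref{thm:det} to $\Sigma_*$, and then Lemma~\ref{lem:triangle}.
\end{proof}

For comparison, let $\tilde\Sigma$ minimize $\KL(S\,\|\,\cdot)$ over all of $\CIS$. This is the maximum likelihood estimator. By Lemma~\ref{lem:formula}, it can be computed from $O(m2^m)$ non-negative regressions by the usual dynamic program over subsets \cite{SM}.

\begin{proposition}\label{prop:mle}
If $\Sigma\in\CIS$ and $n\ge Cm(m+t)$, then $\KL(\Sigma\,\|\,\tilde\Sigma)\le Cm(m+t)/n$ with probability at least $1-2e^{-t}$.
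\end{proposition}

\begin{proof}
With $\delta$ as in the proof of Theorem~\ref{thm:main}, we have $\KL(S\|\tilde\Sigma)\le\KL(S\|\Sigma)\le m\delta^2$ and $\KL(\Sigma\|S)\le m\delta^2/2$. Apply Lemma~\ref{lem:triangle}.
\end{proof}

\section{A minimax lower bound for CIS orderings}\label{sec:minimax}

An ordering is described by $O(m\log m)$ bits, so one might expect it to be much easier to estimate than $\Sigma$. The next theorem shows that it is not.

\begin{theorem}\label{thm:minimax}
There is an absolute constant $C$ such that the following holds for $m\ge C$ and $n\ge Cm^2\log^4m$. For every estimator $\hat\sigma$ based on $n$ observations, there is $\Sigma\in\CIS$ with $\kappa(\Sigma)\le8$ and
\[
\mathbb P\Big(\Delta_{\hat\sigma}(\Sigma)\ge\frac{m^2}{Cn\log^4m}\Big)\ge\frac13 .
\]
\end{theorem}

We use moment matching, as in the lower bounds for testing positivity of Juditsky and Nemirovski \cite{JN} and of Blanchard, Carpentier and Gutzeit \cite{BCG}. The following lemma is a version of their construction.

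\begin{lemma}\label{lem:moments}
For every $d\ge1$ there are probability measures $\nu_+$ on $[0,1]$ and $\nu_-$ on $\{-d^{-2}\}\cup[0,1]$ whose moments agree up to order $d$, with $\nu_-(\{-d^{-2}\})\ge2/5$.
\end{lemma}

\begin{proof}
Let $g$ be a polynomial of degree at most $d$ with $|g|\le1$ on $[0,1]$. By the extremal property of the Chebyshev polynomial $T_d$,
\[
|g(-d^{-2})|\le T_d(1+2d^{-2})\le T_d(\cosh(2/d))=\cosh2<4 .
\]
By the Hahn--Banach and Riesz theorems, there is a signed measure $\mu=\mu_+-\mu_-$ on $[0,1]$, of total variation at most $4$, with $\int g\,d\mu=g(-d^{-2})$ for all $g$ of degree at most $d$. Its total mass is $1$, so $M=\mu_+([0,1])$ lies in $[1,5/2]$. Take $\nu_+=\mu_+/M$ and $\nu_-=(\delta_{-d^{-2}}+\mu_-)/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Put $k=\lfloor m/4\rfloor$, $d=\lceil\log m\rceil$, $b=n^{-1/2}$ and $a=b/d^2$. For large $C$ we have $mb\le1/(4d^2)$. Let $Z\sim\cN_{2k}(0,I)$. For $i\in[k]$ define the pair $W_i=(W_{i1},W_{i2})^\top$ by
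\[
W_i=\Omega^{-1}\Theta_iZ+\xi_i,\qquad\Omega=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad\xi_i\sim\cN_2(0,\Omega^{-1}),
\]
where $Z,\xi_1,\dots,\xi_k$ are independent. Add $m-4k$ independent standard Gaussians.

We draw the matrices $\Theta_i\in\R^{2\times2k}$ independently from the following prior. Split $[2k]$ into sets $I_1,I_2$ of size $k$, and draw $\omega_i\in\{1,2\}$ uniformly. In row $g$ of $\Theta_i$, the entries outside $I_g$ equal $b$. The entries in $I_g$ are $b$ times independent draws from $\nu_-$ if $g=\omega_i$, and from $\nu_+$ otherwise.

Every resulting law has a CIS ordering. List $Z$ first, and then each $W_{i\omega_i}$ followed by its partner. Let $\theta$ be row $\omega_i$ of $\Theta_i$ and let $\theta'\ge0$ be the other row. The coefficient vector of $W_{i\omega_i}$ on $Z$ is $(2\theta+\theta')/3$, which is non-negative because $b\ge2a$. The partner has coefficients $\theta'/2$ on $Z$ and $1/2$ on $W_{i\omega_i}$.

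The precision matrix has blocks
\[
K_{W_i,W_i}=\Omega,\qquad K_{W_i,Z}=-\Theta_i,\qquad K_{Z,Z}=I+\sum_i\Theta_i^\top\Omega^{-1}\Theta_i .
\]
Since $2kb^2\le b$, every entry of $K$ is within $b$ of its value at $\Theta=0$, where the spectrum lies in $[1,3]$. So the spectrum of $K$ lies in $[1/2,4]$, and $\kappa(\Sigma)\le8$.

We next show that the data carry almost no information on $\omega_i$. Condition on the observations of $Z$, whose law does not depend on the parameters. By Chebyshev's inequality, with probability $1-o(1)$ as $m\to\infty$, every coordinate of $Z$ has sum of squares at most $3n/2$. On this event, an entry of $\Theta_i$ with value $bx$ shifts the remaining Gaussian data by $x$ times a fixed vector. This vector has Mahalanobis length at most $1$, because the diagonal entries of $\Omega^{-1}$ equal $2/3$.

Fix all other entries. Let $\varphi$ be the standard normal density and $H_l$ the Hermite polynomials, so that $\varphi(y-x)/\varphi(y)=\sum_lx^lH_l(y)/l!$. By orthogonality and the Cauchy--Schwarz inequality, exchanging $\nu_+$ and $\nu_-$ for this entry changes the law of the data in total variation by at most
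\[
\frac12\Big(\sum_{l>d}\frac4{l!}\Big)^{1/2}\le(d!)^{-1/2}.
\]
Changing $\omega_i$ amounts to $2k$ such exchanges, and $2k(d!)^{-1/2}=o(1)$. Therefore $\hat\sigma$ places $W_{i\omega_i}$ after its partner with probability at least $1/2-o(1)$.

Call $i$ \emph{bad} if this happens and at least $k/3$ entries of row $\omega_i$ of $\Theta_i$ equal $-a$. The second condition has probability $1-o(1)$. So, for large $m$, each $i$ is bad with probability at least $2/5$. As there are only $k$ indices, with probability at least $1/3$ at least $k/10$ of them are bad.

Let $i$ be bad, let $u$ denote the variable $W_{i\omega_i}$, and let $j$ be a coordinate of $Z$ with $K_{uj}=a$. Let $A$ be the shortest initial segment of $\hat\sigma$ containing $u$ and $j$, and let $B=A^c$. The partner of $u$ lies in $A$, so the entries of $K_{u,B}$ and $K_{B,j}$ are at most $b$ in absolute value. Hence
\[
\big((\Sigma_{A,A})^{-1}\big)_{uj}=a-K_{u,B}(K_{B,B})^{-1}K_{B,j}\ge a-2mb^2\ge a/2 .
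\]
The diagonal entries of $(\Sigma_{A,A})^{-1}$ are at most $4$. So, when the later of $u,j$ is regressed on its predecessors, the earlier one has coefficient at most $-a/8$.

Let $n_l$ count the coefficients that are at most $-a/8$ in the regression of $X_l$ on its predecessors. Distinct pairs $(u,j)$ give distinct coefficients, so $\sum_ln_l\ge k^2/30$ with probability at least $1/3$. The spectrum of $\Sigma$ lies in $[1/4,2]$. Thus $v_l^+-v_l\ge n_la^2/256$ and $v_l\le2$. Since $n_la^2\le1$, Lemma~\ref{lem:formula} gives
\[
\Delta_{\hat\sigma}(\Sigma)\ge\frac12\sum_l\log\Big(1+\frac{n_la^2}{512}\Big)\ge\frac{a^2}{2048}\sum_ln_l .
\]
As $a^2=1/(nd^4)$, the claimed bound holds on average over the prior, and hence for some $\Sigma$.
\end{proof}

\section{Computational hardness and the condition number}\label{sec:hard}

Proposition~\ref{prop:mle} does not involve $\kappa$. We now show that the linear dependence on $\kappa$ in Theorem~\ref{thm:main} is nevertheless optimal for efficient algorithms. An \emph{efficient algorithm} here is a randomized algorithm that has access to the binary expansions of the observations and runs in time polynomial in $m$ and $n$.

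\begin{theorem}\label{thm:hard}
Let $b>0$ and $0<\eta\le1$. Suppose that an efficient algorithm, for every $\Sigma\in\CIS$ and every $n\ge m^b\kappa(\Sigma)^{1-\eta}$, returns with probability at least $2/3$ an ordering with $\Delta_{\hat\sigma}(\Sigma)\le1$. Then $\mathsf{NP}=\mathsf{RP}$. The same holds with $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)$ in place of $\kappa(\Sigma)$.
\end{theorem}

We reduce from 3-SAT. To each truth assignment $a$ we attach a covariance matrix $\Sigma_a$. These matrices are statistically very close to one another. If $a$ is satisfying, then $\Sigma_a\in\CIS$, and every ordering with small defect reveals a satisfying assignment.

\subsection{The construction}

Let $\Phi$ be a formula with $p\ge1$ Boolean variables and $q\ge1$ clauses, each a set of at most three literals. Fix an integer $h\ge1$ and put
\[
\gamma=\frac1{100(p+q)^2},\qquad r_i=2^{i-h}\quad(0\le i\le h).
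\]
The vertex set $W$ contains a vertex $(\ell,i)$ for each of the $2p$ literals $\ell$ and each $0\le i\le h$, a vertex for each clause $c$, and two further vertices $z,w$. With the convention $y_{\ell,h+1}=0$, define a symmetric matrix $J_0$ by
\[
y^\top J_0y=\sum_x\frac{(y_{x,0}-y_{\bar x,0})^2}{r_0}+\sum_\ell\sum_{i=0}^h\frac{(y_{\ell,i}-y_{\ell,i+1})^2}{r_i}+\sum_cy_c^2+y_z^2+y_w^2 ,
\]
where $x$ runs over the Boolean variables.

Under the precision matrix $J_0$, each path $(x,h),\dots,(x,0),(\bar x,0),\dots,(\bar x,h)$ carries a sampled Brownian bridge of length $4-r_0$. A point at distances $s$ and $s'$ from the nearest pinned points on its two sides has variance $ss'/(s+s')$. In particular,
\begin{equation}\label{eq:var}
(J_0^{-1})_{vv}\le1\quad\text{and hence}\quad y_v^2\le y^\top J_0y\qquad\text{for all }v\in W.
\end{equation}

For an assignment $a$, let $U_a=\{(\ell,0):\ell\text{ is false under }a\}$ and define
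\begin{align*}
y^\top J_ay=y^\top J_0y&-2\gamma\sum_cy_c\Big(y_z+\sum_{\ell\in c}y_{\ell,h}\Big)\\
&-2\gamma^2y_z\Big(y_w+\sum_{u\in U_a}y_u\Big)+2\gamma^4y_w\sum_{u\in U_a}y_u .
\end{align*}
The only positive off-diagonal entries of $J_a$ join $w$ to $U_a$. By \eqref{eq:var},
\begin{equation}\label{eq:theta}
(1-\theta)J_0\preceq J_a\preceq(1+\theta)J_0,\qquad\theta=8(p+q)\gamma\le\min\Big\{\frac1{25},\frac1{12q}\Big\}.
\end{equation}

Let $Y\sim\cN(0,J_a^{-1})$. Independently of $Y$ and of each other, let $Z_v\sim\cN(0,\tau_v)$, where
\[
\tau_{\ell,i}=r_i/2,\qquad1/\tau_c=1-\gamma^2/2,\qquad1/\tau_z=1-q\gamma^2,\qquad\tau_w=1 .
\]
Each vertex $v$ gives two observed variables $X_v^\pm=Y_v\pm Z_v$, which we call its \emph{copies}. Let $\Sigma_a$ be the covariance matrix of these $m_0=2|W|$ variables.

We read an ordering backwards, as a sequence of deletions. Informally, the two copies of $v$ have negative partial correlation until earlier deletions raise the conditional variance of $Y_v$ to $\tau_v$. This forces each half of a path to be deleted from the middle outwards, a literal to be deleted before its clause, and all clauses to be deleted before $z$. Deleting both halves of a path before $z$ exposes a negative correlation with $w$.

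\begin{lemma}\label{lem:near}
For all assignments $a,a'$,
\[
\KL(\Sigma_a\|\Sigma_{a'})\le2^{-h}\qquad\text{and}\qquad\lambda_{\max}(\Sigma_a)/\lambda_{\min}(\Sigma_a)\le9m_02^h .
\]
\end{lemma}

\begin{proof}
We have
\[
y^\top(J_a-J_{a'})y=2(\gamma^4y_w-\gamma^2y_z)\Big(\sum_{u\in U_a}y_u-\sum_{u\in U_{a'}}y_u\Big).
\]
This form has rank at most two. Since $(y_{x,0}-y_{\bar x,0})^2\le r_0\,y^\top J_0y$, its absolute value is at most $4p\gamma^2\sqrt{r_0}\,y^\top J_0y\le\frac12\sqrt{r_0}\,y^\top J_ay$. The vector $X$ is a fixed invertible linear image of $(Y,Z)$, so the first claim follows from \eqref{eq:kl}.

By \eqref{eq:var} and \eqref{eq:theta}, each $X_v^\pm$ has variance at most $3$, so $\lambda_{\max}(\Sigma_a)\le3m_0$. The matrix $\Sigma_a^{-1}$ is orthogonally similar to $\frac12\big(J_a\oplus\diag(1/\tau_v)\big)$. As $\|J_0\|\le4/r_0$ and $1/\tau_v\le2/r_0$, its norm is at most $3/r_0$.
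\end{proof}

\subsection{Orderings and satisfying assignments}

Fix $a$ and write $J=J_a$. For $v\in B\subseteq W$, put
\[
V(v,B)=\big((J_{B,B})^{-1}\big)_{vv}=\Var(Y_v\mid Y_{W\setminus B}).
\]
This quantity is non-decreasing in $B$.

\begin{lemma}\label{lem:yes}
If $a$ satisfies $\Phi$, then $\Sigma_a\in\CIS$.
\end{lemma}

\begin{proof}
We must delete the variables so that each deleted row of the current marginal precision matrix has non-positive off-diagonal entries. By the Schur complement formula, deleting such a row does not increase any entry.

Suppose that both copies of the vertices in $B$ have been deleted, and let $J^B$ be the precision matrix of $Y_{W\setminus B}$. In the precision matrix of the remaining observed variables, the entry for copies of distinct vertices $u,v$ is $J^B_{uv}/4$. The entry for the two copies of $v$ is $(J^B_{vv}-1/\tau_v)/4$, and $J^B_{vv}=1/V(v,B\cup\{v\})$. So both copies of $v$ can be deleted in succession if
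\[
\text{(i) }\ J^B_{uv}\le0\ \text{ for all remaining }u\ne v,\qquad\text{(ii) }\ V(v,B\cup\{v\})\ge\tau_v .
\]
Delete first $(\ell,0),\dots,(\ell,h)$ for each true literal $\ell$, then the clauses, then $z$, then $(\ell,0),\dots,(\ell,h)$ for each false literal $\ell$, and finally $w$.

Condition (i) holds up to and including $z$, since none of these vertices lies in $U_a\cup\{w\}$. When $z$ is deleted, we have $J^B_{zz}\le1$ and $J^B_{zw},J^B_{zu}\le-\gamma^2$ for $u\in U_a$. So each entry $(w,u)$ drops by at least $\gamma^4$. No positive off-diagonal entry remains, and (i) holds from then on.

For (ii), it suffices to find a subset of $B\cup\{v\}$ on which equality holds. For $v=(\ell,i)$, take $\{(\ell,0),\dots,(\ell,i)\}$. The nearest pinned points are at distances $r_i$ and $r_0+\sum_{j<i}r_j=r_i$, so the variance is $r_i/2$. For a clause $c$, take $c$ together with $(\ell,0),\dots,(\ell,h)$ for a true literal $\ell\in c$. This gives $1/V=1-\gamma^2/2$. For $z$, take $z$ together with all clauses, which gives $1/V=1-q\gamma^2$. For $w$, take $\{w\}$.
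\end{proof}

During a sequence of deletions, call a vertex \emph{intact} if both its copies are present, \emph{touched} otherwise, and \emph{gone} if neither is present. Given $\sigma$, let $a(\sigma)$ be the assignment in which $x$ is true if and only if $(x,h)$ is touched before $z$. Put $\rho=\gamma^4/20$.

\begin{lemma}\label{lem:no}
If $\Delta_\sigma(\Sigma_a)<\rho^2/2$ for some assignment $a$, then $a(\sigma)$ satisfies $\Phi$.
\end{lemma}

\begin{proof}
We first describe the conditional laws. For a set $A$ of observed variables, let $B$ be the set of vertices with at most one copy in $A$. Given $X_A$, the vector $Y_{W\setminus B}$ is determined, and $Y_B$ has covariance matrix
\begin{equation}\label{eq:Gamma}
\Gamma=(J_{B,B}+D)^{-1}.
\end{equation}
Here $D$ is diagonal, with $D_{uu}=1/\tau_u$ if $u$ has one copy in $A$, and $D_{uu}=0$ otherwise.

Consider the moment just before a vertex $v$ becomes touched. Let $A$ consist of the present variables other than $X_v^\pm$. Given $X_A$, the copies of $v$ have correlation $(\Gamma_{vv}-\tau_v)/(\Gamma_{vv}+\tau_v)$. By Lemma~\ref{lem:neg} this exceeds $-\rho$, and so
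\begin{equation}\label{eq:lock}
1/\Gamma_{vv}<(1+3\rho)/\tau_v .
\end{equation}

\emph{Claim 1: for $i\ge1$, the vertex $(\ell,i-1)$ is gone before $(\ell,i)$ is touched.} Consider the first violation, at $v=(\ell,i)$. If $i<h$, then $(\ell,i+1)$ is still intact. We have $1/\Gamma_{vv}=\min\{y^\top(J_{B,B}+D)y:y_v=1\}$. Use \eqref{eq:theta}, and keep only the two terms of $J_0$ that contain $y_v$ and the term of $D$ at $(\ell,i-1)$. This gives
\[
\frac1{\Gamma_{vv}}\ge(1-\theta)\min_{s\in\R}\Big(\frac1{r_i}+\frac{(1-s)^2}{r_{i-1}}+\frac{s^2}{\tau_{\ell,i-1}}\Big)=(1-\theta)\,\frac7{6\tau_v}.
\]
The case in which $(\ell,i-1)$ is intact corresponds to $s=0$. Since $\theta\le1/25$, this contradicts \eqref{eq:lock}.

\emph{Claim 2: if a clause $c$ is touched before $z$, then $(\ell,h)$ is touched before $c$ for some $\ell\in c$.} Otherwise all neighbors of $c$ are intact when $c$ becomes touched, so $\Gamma_{cc}=1$. This contradicts \eqref{eq:lock}, because $(1+3\rho)(1-\gamma^2/2)<1$.

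\emph{Claim 3: every clause is touched before $z$.} Suppose that $c$ is not, and put $B'=W\setminus\{z,c\}$. The vector $J_{B',z}$ has $q-1$ entries equal to $-\gamma$ and $p+1$ entries equal to $-\gamma^2$, and its other entries vanish. The non-zero entries lie in different diagonal blocks of $J_0$. By \eqref{eq:var} and \eqref{eq:theta},
\[
\frac1{\Gamma_{zz}}\ge1-J_{z,B'}(J_{B',B'})^{-1}J_{B',z}\ge1-\frac{(q-1)\gamma^2+(p+1)\gamma^4}{1-\theta}\ge1-\Big(q-\frac12\Big)\gamma^2 .
\]
The last step uses $(p+1)\gamma^2\le1/4$ and $q\theta\le1/4$. The right side equals $1/\tau_z+\gamma^2/2$, which contradicts \eqref{eq:lock}.

\emph{Claim 4: $(x,h)$ and $(\bar x,h)$ are not both touched before $z$.} Suppose that they are, and consider the moment just before $z$ becomes touched. By Claim 1, all vertices of $T=\{(x,i),(\bar x,i):i<h\}$ are gone. Let $u$ be the element of $U_a\cap T$. Take $A$ in \eqref{eq:Gamma} to be the set of present variables other than $X_w^+$. Then $T\cup\{w\}\subseteq B$ and $z\notin B$. Since $D$ vanishes on $T$,
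\[
\Gamma_{uu}\ge V(u,T)=\frac{1-r_0}{2-r_0}\ge\frac13 .
\]

All neighbors of $w$ in $B$ lie in $U_a$. So changing the sign of the coordinate $w$ turns $J_{B,B}+D$ into a positive definite matrix with non-positive off-diagonal entries. Such a matrix has a non-negative inverse \cite[Chapter 6]{BP}. Hence $\Gamma_{u'u}\ge0$ for all $u'\in U_a\cap B$. The $(w,u)$ entry of $(J_{B,B}+D)\Gamma=I$ now gives
\[
(1+D_{ww})\Gamma_{wu}=-\gamma^4\sum_{u'\in U_a\cap B}\Gamma_{u'u}\le-\gamma^4/3 .
\]
As $D_{ww}\le1$, we get $\Gamma_{wu}\le-\gamma^4/6$.

Given $X_A$, the covariance of $X_u^+$ and $X_w^+$ is $\Gamma_{wu}$ if $X_w^-$ is absent. If $X_w^-$ is present, it is $2\Gamma_{wu}$, because $X_w^+=2Y_w-X_w^-$. Both conditional variances are at most $3$. So the conditional correlation is at most $-\gamma^4/18<-\rho$, contradicting Lemma~\ref{lem:neg}.

By Claims 2 and 3, every clause contains a literal $\ell$ such that $(\ell,h)$ is touched before $z$. By Claim 4, each such literal is true under $a(\sigma)$.
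\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $k=\lfloor2/\rho^2\rfloor+1$. Let $\Sigma_a^{\oplus k}$ be the covariance matrix of $k$ independent blocks, each with covariance $\Sigma_a$. Its dimension is $m=km_0$. Put
\[
n=\big\lceil m^b(9m_02^h)^{1-\eta}\big\rceil ,
\]
and choose the least $h\ge1$ for which $nk2^{-h}\le1/50$. Since $nk2^{-h}\le\mathrm{poly}(p+q)\,h^{b+1}2^{-\eta h}$, we have $h=O(\log(p+q))$. So $m$ and $n$ are polynomial in $p+q$.

Let $a_0$ be the all-true assignment. Draw $n$ observations with covariance $\Sigma_{a_0}^{\oplus k}$ and run the algorithm on them. For the ordering $\sigma$ induced on each of the $k$ blocks, compute $a(\sigma)$. Accept if one of these assignments satisfies $\Phi$. The algorithm reads polynomially many digits, and the covariance matrix is rational of polynomial size. These digits can therefore be generated in polynomial time, up to total variation error $1/100$.

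An unsatisfiable formula is never accepted. Suppose that $a$ satisfies $\Phi$. Then $\Sigma_a^{\oplus k}\in\CIS$ by Lemma~\ref{lem:yes}, and by Lemma~\ref{lem:near} the sample size $n$ meets the hypothesis in either of its forms. On data from $\Sigma_a^{\oplus k}$, the algorithm would thus return an ordering of defect at most $1$ with probability at least $2/3$. By Lemma~\ref{lem:formula}, some block then has defect at most $1/k<\rho^2/2$, and by Lemma~\ref{lem:no} we accept.

By Lemma~\ref{lem:near} and Pinsker's inequality, the laws of the samples for $a$ and $a_0$ differ in total variation by at most $(nk2^{-h}/2)^{1/2}\le1/10$. So we accept with probability at least $2/3-1/10-1/100>1/2$. Hence 3-SAT lies in $\mathsf{RP}$.
\end{proof}

\begin{remark}
Taking $\eta=1$ shows that, unless $\mathsf{NP}=\mathsf{RP}$, no sample size polynomial in $m$ lets an efficient algorithm find an ordering of defect at most $1$ on all of $\CIS$. By Proposition~\ref{prop:mle}, $O(m^2)$ observations suffice for maximum likelihood. This contrasts with undirected models, where positivity permits efficient structure learning at any condition number \cite{KKMM}.
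\end{remark}

\end{document}
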